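\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{The Low-Rank Stable Set SDP on Regular Bipartite Graphs:\\
Rank Proportional to the Penalty\\ Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, the rank that removes all spurious local minimizers from the factorized augmented Lagrangian (AL) subproblems of the Lov\'asz semidefinite program (SDP) on regular bipartite graphs. This class contains the largest instances solved by the HALLaR method of Monteiro, Sujanani, and Cifuentes. For a $d$-regular bipartite graph on $n$ vertices and a penalty parameter $\beta$, let $\kappa=2\beta d/n^2$. Along the AL path started from the zero multiplier, every second-order point is shown to be globally optimal once the factor has $11+18\kappa$ columns. Five columns suffice if the graph is connected and $\kappa\le 1/200$. Neither bound depends on the size, the degree, or the spectral gap of the graph. Consequently, HALLaR with exact second-order local solves finds an exact solution after a constant number of Frank-Wolfe steps and multiplier updates when $\beta$ is of order $n^2/d$. The linear dependence on $\kappa$ is optimal: for every large $r$ there is a regular bipartite graph on which, for all $\kappa$ above a constant multiple of $r$, a local minimizer of rank $r$ attains less than $58\%$ of the optimal value.
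\end{abstract}

\section{Introduction}

The \emph{Lov\'asz number} $\vartheta(G)$ of a graph $G=([n],E)$ is an upper bound on the size of its stable sets \cite{Lov}, and computing it is a standard test for semidefinite programming (SDP) solvers. Let $e$ be the all-ones vector, $\cA X:=(X_{ij})_{ij\in E}$, and $\Delta^n:=\{X\succeq0:\tr X\le1\}$. Then $-\vartheta(G)$ is the optimal value of
\begin{equation}\label{P}\tag{P}
\min_X\ \{-e^TXe \ :\ \cA X=0,\ X\in\Delta^n\}.
\end{equation}

\paragraph{Low-rank approach.}
The Burer-Monteiro problem $(P_r)$ is obtained from \eqref{P} by substituting $X=YY^T$ with $Y\in\RR^{n\times r}$ \cite{BM}. The HALLaR method of Monteiro, Sujanani, and Cifuentes \cite{MSC} makes this substitution in the augmented Lagrangian (AL) subproblems
\begin{equation}\label{AL}
\min_{X\in\Delta^n}\ \mathcal L_\beta(X;p):=-e^TXe+p^T\cA X+\frac\beta2\|\cA X\|^2,
\end{equation}
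which leads to the nonconvex problems
\begin{equation}\label{Lr}\tag{$\mathrm L_r$}
\min_Y\ \{\mathcal L_\beta(YY^T;p)\ :\ \|Y\|_F\le1,\ Y\in\RR^{n\times r}\}.
\end{equation}
A stationary point $Y$ of \eqref{Lr} is \emph{spurious} if $YY^T$ does not solve \eqref{AL}. HALLaR leaves such a point by a Frank-Wolfe (FW) step, which costs one more column.

The experiments in \cite{MSC} show a sharp contrast. The Hamming graph $H(14,2)$ takes $9$ seconds, while a Delaunay graph with the same number of vertices and fewer edges takes $1355$ seconds. Toroidal grids are also solved very quickly, and all instances with more than two million vertices are Hamming graphs $H(d,2)$. These graphs, like toroidal grids with even sides, are regular and bipartite. They have $\vartheta(G)=n/2$ and a rank-one solution, but this says nothing about the local minimizers of \eqref{Lr}. This paper asks how many columns are needed before \eqref{Lr} has no spurious local minimizers on such graphs.

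\paragraph{Outline of the results.}
For a $d$-regular bipartite graph, the answer is governed by the normalized penalty
\[
\kappa:=2\beta d/n^2 .
\]
The exact AL method started at $p=0$ only visits multipliers whose entries share a common value in $[0,n/d]$; see Lemma~\ref{lem:path}. For these multipliers, the following is proved.
\begin{itemize}
\item[i)] Problem \eqref{Lr} has no spurious second-order point if $r\ge11+18\kappa$, or if $G$ is connected, $r\ge5$, and $\kappa\le1/200$.
\item[ii)] There is an absolute constant $K$ such that, for each $r\ge K$, some regular bipartite graph has a spurious local minimizer for every $\kappa\ge Kr$.
\end{itemize}
Hence the worst-case threshold is $\Theta(1+\kappa)$. It is also shown that two columns do not suffice for any $\kappa$, and that no constant rank removes the nonglobal local minimizers of $(P_r)$ on this class.

\paragraph{Impact on HALLaR.}
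The bounds of \cite{MSC} on the number of FW steps grow as the tolerances shrink, and they use only the fact that the local solver does not increase the objective. Suppose that the local solver returns exact second-order points. Result i) then implies that, on every regular bipartite graph, HALLaR with $\beta=n^2/d$ reaches an exact solution in two outer iterations with at most $47$ columns. On connected graphs, $\beta=n^2/(400d)$ gives $401$ outer iterations, at most five columns, and at most four FW steps in total.

\paragraph{Related works.}
General guarantees for the low-rank approach require a generic or perturbed cost and a rank of order $\sqrt m$, where $m$ is the number of constraints \cite{BVB,BBJN}. Such conditions cannot be dropped in general \cite{WW,OSV}. In \eqref{P} the cost is fixed and $m=nd/2$. Smaller ranks are known to suffice in terms of a condition number, for strongly convex objectives \cite{Zha}, MaxCut-type SDPs \cite{EW}, and semidefinite matrix sensing \cite{McR}. Here $\mathcal L_\beta$ is not strongly convex, and on an even cycle the nonzero eigenvalues of the optimal slack matrix found by the AL method spread over a ratio of order $n^2$. Ding, Lu, and Yang \cite{DLY} analyze factorized AL subproblems locally, for SDPs with a unique and strictly complementary solution. The solution of \eqref{P} is not unique on a regular bipartite graph.

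For the Lov\'asz SDP itself, Burer, Monteiro, and Zhang \cite{BMZ} showed that the restrictions to ranks one and two are exact formulations of the stable set problem, and studied their local solutions. The recent preprint \cite{Gro} bounds the relative gap at second-order points of factorized weighted Lov\'asz SDPs, in the spirit of the MaxCut bound of \cite{MMMO}. No earlier result seems to give exact global optimality at a rank independent of $n$ for the graphs considered here.

The device of averaging a second-order condition over projections of a common vector onto the tangent spaces of a sphere is borrowed from work on synchronization by Markdahl, Thunberg, and Gon\c calves \cite{MTG} and McRae and Boumal \cite{MB}. The rows of $Y$ are not confined to a sphere, however, and their couplings may be negative. The proof of i) identifies a sphere hidden in \eqref{Lr} and bounds the resulting errors edge by edge, which is why no spectral gap appears. The rank-two example adapts the twisted states of oscillator rings \cite{WSG}.

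\paragraph{Structure of the paper.}
Section~\ref{s:benign} proves result i), stated as Theorem~\ref{thm:benign}. Section~\ref{s:hallar} applies it to HALLaR. Section~\ref{s:spurious} constructs the spurious local minimizers, using two technical lemmas from Appendix~\ref{s:tech}.

\subsection{Basic Definitions and Notations}

The Frobenius inner product is denoted by $\bullet$. For vectors in $\RR^r$, the inner product and the norm are written $u\cdot v$ and $|u|$. Throughout, $k:=r-1$. In a bipartite graph, $s_i=\pm1$ indicates the side of vertex $i$, and an edge $ij$ is always written with $s_i=1$. The symbol $\EE$ denotes the average over the edges. The matrix $\cA^*p$ has the entry $p_{ij}/2$ in positions $ij$ and $ji$ for each edge, and zeros elsewhere.

\begin{definition}
A matrix $Y$ with $\|Y\|_F\le1$ is a second-order point of \eqref{Lr} if there is $\hat\theta\ge0$ such that, with $p^+:=p+\beta\cA(YY^T)$ and $S:=\hat\theta I-ee^T+\cA^*p^+$,
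\begin{gather}
SY=0,\qquad \hat\theta(1-\|Y\|_F^2)=0,\label{FO}\\
S\bullet VV^T+\frac\beta2\|\cA(YV^T+VY^T)\|^2\ge0\quad\text{whenever } V\bullet Y=0.\label{SO}
\end{gather}
\end{definition}

Every local minimizer is a second-order point. A direction with $V\bullet Y=0$ is called \emph{tangent}. The next lemma is standard; see, e.g., \cite{JBAS}.

\begin{lemma}\label{lem:basic}
If $Y$ satisfies \eqref{FO} and $S\succeq0$, then $YY^T$ solves \eqref{AL}. This is the case for every second-order point with $\rank Y<r$.
\end{lemma}
\begin{proof}
Relation \eqref{FO} and $S\succeq0$ are the optimality conditions of the convex problem \eqref{AL}. If $Y\xi=0$ for a unit vector $\xi$, then \eqref{SO} with $V=h\xi^T$ gives $h^TSh\ge0$ for every $h\in\RR^n$.
\end{proof}

\section{Absence of Spurious Points}\label{s:benign}

This section has three subsections. The first states the main theorem and rescales the problem, and the other two prove the two parts of the theorem.

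\subsection{Main Theorem and Normalization}

\begin{thm}\label{thm:benign}
Let $G$ be a $d$-regular bipartite graph with $d\ge1$, let $\beta>0$, and let $p_{ij}=\gamma n/d$ on every edge, where $\gamma\in[0,1]$. Assume that one of the following conditions holds:
\begin{itemize}
\item[(a)] $r\ge11+18\kappa$;
\item[(b)] $G$ is connected, $r\ge5$, and $\kappa\le1/200$.
\end{itemize}
Then $YY^T$ solves \eqref{AL} for every second-order point $Y$ of \eqref{Lr}.
\end{thm}

Let $u_i\in\RR^r$ be the rows of $U:=\sqrt{n/2}\,Y$, and set $\theta:=2\hat\theta/n$ and
\[
N:=\EE(|u_i|^2+|u_j|^2),\quad c:=\EE(u_i+u_j),\quad g_{ij}:=u_i\cdot u_j,\quad q_{ij}:=\gamma+\kappa g_{ij}.
\]
Since $G$ is regular, $N=\|Y\|_F^2$, $q=(d/n)p^+$, and
\begin{equation}\label{F}
F(U):=\frac2n\mathcal L_\beta(YY^T;p)=-|c|^2+\EE(2\gamma g_{ij}+\kappa g_{ij}^2).
\end{equation}
Condition \eqref{FO} becomes $\theta(1-N)=0$ together with
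\begin{equation}\label{FOn}
\theta u_i-c+\frac1d\sum_{j\sim i}q_{ij}u_j=0\qquad\forall i\in[n].
\end{equation}
Condition \eqref{SO} says that the quadratic form
\begin{equation}\label{H}
H(V):=\EE\big[\theta(|v_i|^2+|v_j|^2)+2q_{ij}v_i\cdot v_j\big]-|\EE(v_i+v_j)|^2+\kappa\,\EE(u_i\cdot v_j+u_j\cdot v_i)^2
\end{equation}
is nonnegative on tangent directions. If $q_{ij}$ equals a constant $q_0$ and $A_G$ is the adjacency matrix, then
\begin{equation}\label{Sconst}
\frac2nS=\theta I+\frac{q_0}dA_G-\frac2nee^T .
\end{equation}
This matrix is positive semidefinite when $0\le q_0\le\theta$ and $\theta+q_0=2$, because it annihilates $e$ and is at least $(\theta-q_0)I$ on $e^\perp$.

\begin{lemma}\label{lem:theta}
At a second-order point with $r\ge2$, there hold $|c|^2\le2$ and $\theta\ge1-\kappa/(2k)$.
\end{lemma}
\begin{proof}
First, $|c|^2\le\EE|u_i+u_j|^2\le2N\le2$. After exchanging the sides if necessary, $\EE|u_j|^2\le1/2$. Let $\xi$ be a unit vector orthogonal to $\EE u_i$. The direction with rows $\xi$ on the positive side and $0$ on the negative side is tangent, so $\theta-1+\kappa\EE(\xi\cdot u_j)^2\ge0$. Summing over $k$ orthonormal choices of $\xi$ gives $k(\theta-1)+\kappa/2\ge0$.
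\end{proof}

\subsection{Proof of Theorem~\ref{thm:benign}(a)}

Fix a second-order point and assume $k\ge10+18\kappa$. Lemma~\ref{lem:theta} gives $\theta\ge35/36$.

The first step is to choose a center $b$ and a radius $\rho$ for the hidden sphere. The function $f(t):=\gamma+\kappa|c|^2/(\theta+t)^2-t$ satisfies $f(0)\ge0$. If $f(\theta)>0$, set $q_0:=\theta$ and $\rho:=\sqrt{f(\theta)/\kappa}$. Otherwise, let $q_0\in[0,\theta]$ be a root of $f$ and set $\rho:=0$. With $b:=c/(\theta+q_0)$, in both cases
\begin{equation}\label{center}
q_0=\gamma+\kappa(|b|^2-\rho^2),\qquad \rho^2\le|b|^2+\frac1{2k},
\end{equation}
where the inequality follows from $\gamma-\theta\le\kappa/(2k)$. Define
\begin{equation}\label{wdef}
w_i:=s_i(u_i-b),\qquad \delta_{ij}:=w_i-w_j,\qquad \varphi_{ij}:=\rho^2+b\cdot\delta_{ij}-w_i\cdot w_j .
\end{equation}
Then $g_{ij}=|b|^2-\rho^2+\varphi_{ij}$ and $q_{ij}=q_0+\kappa\varphi_{ij}$. Edge subscripts on $\delta$ and $\varphi$ are omitted from now on. The aim is to show that both vanish.

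For vectors $z_1,\dots,z_n\in\RR^r$, put $v_i=s_iz_i$ and
\[
D[z]:=u_i\cdot v_j+u_j\cdot v_i=b\cdot(z_i-z_j)-w_i\cdot z_j-w_j\cdot z_i .
\]
Pairing \eqref{FOn} with $v_i$, summing over $i$, and using $c=(\theta+q_0)b$ yields, for every $z$,
\begin{equation}\label{FOw}
(\theta-q_0)\EE(w_i\cdot z_i+w_j\cdot z_j)+q_0\,\EE\,\delta\cdot(z_i-z_j)+\kappa\,\EE\,\varphi D[z]=0 .
\end{equation}
Dropping the nonpositive middle term of \eqref{H} yields, whenever $V$ is tangent,
\begin{equation}\label{SOw}
(\theta-q_0)\EE(|z_i|^2+|z_j|^2)+q_0\,\EE|z_i-z_j|^2-2\kappa\,\EE\,\varphi\,z_i\cdot z_j+\kappa\,\EE D[z]^2\ge0 .
\end{equation}
Since $D[w]=2\varphi-2\rho^2-b\cdot\delta$, the choice $z=w$ in \eqref{FOw} gives
\begin{equation}\label{energy}
(\theta-q_0)\EE(|w_i|^2+|w_j|^2)+q_0\,\EE|\delta|^2+2\kappa\,\EE\varphi^2
=\kappa\,\EE\,\varphi\,b\cdot\delta+2\kappa\rho^2\,\EE\varphi .
\end{equation}
The next two lemmas bound the two terms on the right, each with a gain of a factor $k$.

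\begin{lemma}\label{lem:rot}
There holds $k\,\EE\,\varphi\,b\cdot\delta\le|b|^2\,\EE|\delta|^2$.
\end{lemma}
\begin{proof}
Assume $b\ne0$. For a unit vector $\xi\perp b$, let $J:=\xi b^T-b\xi^T$ and $z_i:=Jw_i$. This direction is tangent, because
\[
\EE(u_i\cdot v_i+u_j\cdot v_j)=b\cdot J\,\EE\delta=b\cdot J(c-2b)=0 .
\]
Add \eqref{SOw} for $z=Jw$ to \eqref{FOw} for $z=J^2w$. As $J$ is skew-symmetric, the terms with coefficients $\theta-q_0$ and $q_0$ cancel. Moreover,
\[
D[Jw]=-|b|^2\,\xi\cdot\delta,\qquad D[J^2w]=-|b|^2\,b\cdot\delta+2Jw_i\cdot Jw_j .
\]
The sum therefore reduces to $\EE\,\varphi\,b\cdot\delta\le|b|^2\EE(\xi\cdot\delta)^2$. Now sum over an orthonormal basis of $b^\perp$.
\end{proof}

\begin{lemma}\label{lem:conf}
Suppose $\rho>0$ and let $\ell:=\max\{|b|,\rho\}$. Then
\[
2k\kappa\rho^2\,\EE\varphi\le(7\theta+28\kappa\ell^2)\,\EE|\delta|^2+18\kappa\,\EE\varphi^2 .
\]
\end{lemma}
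\begin{proof}
Here $q_0=\theta$. Let $a_i:=w_i/\max\{|w_i|,\rho\}$ be the projection of $w_i/\rho$ onto the unit ball. Projections are nonexpansive, so $\rho|a_i-a_j|\le|\delta|$. The matrix $\Gamma:=a_ia_i^T-a_ja_j^T$ thus satisfies $\rho\|\Gamma\|_F\le2|\delta|$ and $\|\Gamma\|_F\le\sqrt2$, whence
\begin{equation}\label{Gam}
\rho^2\|\Gamma\|_F^2\le\min\{4|\delta|^2,\ 3\ell|\delta|\}.
\end{equation}
Let $\mu:=|\varphi|+\ell|\delta|$, so that $|\rho^2-w_i\cdot w_j|\le\mu$ by \eqref{wdef}. We claim that
\begin{equation}\label{clip}
|\rho^2-\rho\,a_i\cdot w_j|\le\mu,\qquad \rho\,|w_i-(a_i\cdot w_j)a_i|\le\mu,
\end{equation}
and likewise with $i$ and $j$ exchanged. If $|w_i|\le\rho$, the left-hand sides equal $|\rho^2-w_i\cdot w_j|$ and $|a_i|\,|\rho^2-w_i\cdot w_j|$. If $t:=\rho/|w_i|<1$, the second one equals $\rho|a_i\cdot\delta|$, and the first bound follows from the identity
\[
\rho^2-\rho\,a_i\cdot w_j=\frac t{1+t}\big[(\rho^2-w_i\cdot w_j)+\rho\,a_i\cdot\delta\big].
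\]
This proves \eqref{clip}.

Now take $z_i:=\rho(I-a_ia_i^T)\xi$. Tangency is a single linear condition on $\xi$, so it holds on a subspace of dimension $k$. Let $P$ be the orthogonal projector onto this subspace, and define
\[
h(a):=k-\|(I-aa^T)P\|_F^2=|Pa|^2(2-|a|^2),\qquad h_i:=h(a_i)\in[0,1].
\]
Summing over an orthonormal basis $\xi$ of the subspace gives
\[
\sum_\xi|z_i-z_j|^2=\rho^2\|\Gamma P\|_F^2,\qquad
-2\sum_\xi z_i\cdot z_j=\rho^2\big(\|\Gamma P\|_F^2-2k+h_i+h_j\big).
\]
Furthermore,
\[
D[z]=-\rho\,\xi\cdot\big[\Gamma b+w_i-(a_i\cdot w_j)a_i+w_j-(a_j\cdot w_i)a_j\big],
\]
so \eqref{clip} gives $\sum_\xi D[z]^2\le(2\ell|\delta|+2\mu)^2$. Inserting these relations and \eqref{Gam} into \eqref{SOw}, we obtain
\begin{equation}\label{conf1}
2k\kappa\rho^2\EE\varphi\le\kappa\rho^2\EE\,\varphi(h_i+h_j)+4\theta\,\EE|\delta|^2
+\kappa\,\EE\big[3\ell|\varphi||\delta|+(2|\varphi|+4\ell|\delta|)^2\big].
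\end{equation}

The first term on the right is linear in $\varphi$, but stationarity converts it into quadratic terms. On the unit ball,
\[
|\nabla h(a)|^2=4|Pa|^2\big[(2-|a|^2)^2-|Pa|^2(4-3|a|^2)\big]\le4|a|^2(2-|a|^2)^2 .
\]
Hence $|a||\nabla h(a)|\le2$, and the map $a\mapsto h(a)a$ is $3$-Lipschitz there. The vectors $z_i':=\rho h_ia_i$ therefore satisfy $|z'_i-z'_j|\le3|\delta|$. Relation \eqref{FOw} for $z'$, together with \eqref{clip}, gives
\begin{align*}
\kappa\rho^2\EE\,\varphi(h_i+h_j)
&=\theta\,\EE\,\delta\cdot(z'_i-z'_j)+\kappa\,\EE\,\varphi\,b\cdot(z'_i-z'_j)\\
&\qquad+\kappa\,\EE\,\varphi\big[h_i(\rho^2-\rho\,a_i\cdot w_j)+h_j(\rho^2-\rho\,a_j\cdot w_i)\big]\\
&\le3\theta\,\EE|\delta|^2+\kappa\,\EE\big[2\varphi^2+5\ell|\varphi||\delta|\big].
\end{align*}
Thus the right-hand side of \eqref{conf1} is at most
\[
7\theta\,\EE|\delta|^2+\kappa\,\EE\big[6\varphi^2+24\ell|\varphi||\delta|+16\ell^2|\delta|^2\big],
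\]
and the lemma follows from $24\ell|\varphi||\delta|\le12\varphi^2+12\ell^2|\delta|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}(a)]
Suppose first that $\rho=0$. The left-hand side of \eqref{energy} is at least $(\theta/2)\EE|\delta|^2+2\kappa\EE\varphi^2$. Since $|b|^2\le2/\theta^2\le3$ and $\kappa/k\le1/18$, Lemma~\ref{lem:rot} bounds the right-hand side by $\EE|\delta|^2/6$. Hence $\delta$ and $\varphi$ vanish on every edge.

Suppose next that $\rho>0$. Then $|b|^2\le1/(2\theta^2)<0.53$, so $\ell^2<0.6$ by \eqref{center}. Multiplying \eqref{energy} by $k$ and applying Lemmas~\ref{lem:rot} and~\ref{lem:conf} gives
\[
\big[(k-7)\theta-29\kappa\ell^2\big]\EE|\delta|^2+(2k-18)\kappa\,\EE\varphi^2\le0 .
\]
Both coefficients are positive, because $k>10$ and $(k-7)\theta>17.5\kappa>29\kappa\ell^2$. Again $\delta$ and $\varphi$ vanish.

In both cases it follows that $q_{ij}=q_0$, $c=2b$, and $|w_i|=\rho$ for all $i$. As $\theta>0$, we have $1=N=2|b|^2+2\rho^2$, so $b\neq0$ by \eqref{center}. Comparing $c=2b$ with $c=(\theta+q_0)b$ gives $\theta+q_0=2$. Thus $S\succeq0$ by \eqref{Sconst}, and Lemma~\ref{lem:basic} applies.
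\end{proof}

\subsection{Proof of Theorem~\ref{thm:benign}(b)}

The following criterion needs neither regularity nor constant multipliers.

\begin{prop}\label{prop:crit}
Let $G$ be a connected bipartite graph, $p\in\RR^E$, and $r\ge5$. Let $Y$ be a second-order point of \eqref{Lr} whose rows $Y_i$ satisfy
\[
(r-4)\,p^+_{ij}>\beta\,|Y_i|\,|Y_j|\qquad\forall ij\in E.
\]
Then $\rank Y\le2$, and $YY^T$ solves \eqref{AL}.
\end{prop}
\begin{proof}
Let $\Pi\subset\RR^r$ be a $k$-dimensional subspace orthogonal to $Y^Te$. Write the projection of $Y_i$ onto $\Pi$ as $s_iR_i\nu_i$, where $R_i\ge0$ and $\nu_i\in\Pi$ is a unit vector, and let $t_{ij}:=\nu_i\cdot\nu_j$. Projecting \eqref{FO} onto $\Pi$ gives
\begin{equation}\label{proj}
\hat\theta R_i\nu_i=\frac12\sum_{j\sim i}p^+_{ij}R_j\nu_j,
\qquad\text{and so}\qquad
\hat\theta\sum_iR_i^2=\sum_{ij\in E}p^+_{ij}R_iR_jt_{ij}.
\end{equation}
Inequality \eqref{SO} remains true when $S$ is replaced by $M:=S+ee^T$. Apply it to the tangent directions with rows $s_iR_i(\xi-(\xi\cdot\nu_i)\nu_i)$, and sum over an orthonormal basis $\xi$ of $\Pi$. The result is
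\[
(k-1)\hat\theta\sum_iR_i^2-\sum_{ij\in E}p^+_{ij}R_iR_j(k-2+t_{ij}^2)+\beta\sum_{ij\in E}R_i^2R_j^2(1-t_{ij})^2(1+t_{ij})\ge0 .
\]
By \eqref{proj}, this is equivalent to
\[
\sum_{ij\in E}R_iR_j(1-t_{ij})\big[p^+_{ij}(k-2-t_{ij})-\beta R_iR_j(1-t_{ij}^2)\big]\le0 .
\]
Each bracket is positive, since $k-2-t_{ij}\ge r-4$. Hence $\nu_i=\nu_j$ on every edge with $R_iR_j>0$.

If all $R_i$ vanish, then $\rank Y\le1$. Otherwise, let $\mathcal K$ be a component of the subgraph induced by $\{i:R_i>0\}$, and let $\xi\in\Pi$ be a unit vector orthogonal to the common value of $\nu_i$ on $\mathcal K$. Then $\xi\perp Y_i$ on $\mathcal K$ and on its neighbors. Let $h_i:=s_iR_i$ on $\mathcal K$ and $h_i:=0$ elsewhere, so that $h^TMh=0$ by \eqref{proj}. Suppose that some $j\notin\mathcal K$ has a neighbor in $\mathcal K$. Then $(Mh)_j\ne0$, because its nonzero terms have one sign. Let $e_j$ be the $j$-th unit vector. Inequality \eqref{SO} for the tangent direction $(h+te_j)\xi^T$ gives $2t(Mh)_j+O(t^2)\ge0$ for all $t$, a contradiction. Thus $\mathcal K=[n]$ and $\rank Y\le2$. Lemma~\ref{lem:basic} completes the proof.
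\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}(b)]
We first bound the rows of $U$. Lemma~\ref{lem:theta} gives $\gamma-\theta\le\kappa/8$ and $\theta\ge0.99$. In this proof, let $b:=c/(\theta+\gamma)$, so that $|b|\le1.5$. Choose a vertex $i$ maximizing $W:=|u_i-b|$, and let $\zeta^2:=d^{-1}\sum_{j\sim i}g_{ij}^2$ with $\zeta\ge0$. Pairing \eqref{FOn} with $u_i-b$ gives
\[
\kappa\zeta^2\le(\gamma-\theta)W^2+\kappa|b|(|b|+W)\zeta,
\qquad\text{and hence}\qquad
\zeta\le W/\sqrt8+|b|(|b|+W).
\]
Pairing \eqref{FOn} with $u_i$ gives $\theta|u_i|^2\le\sqrt2|u_i|+\zeta$. Since $W\le|u_i|+1.5$, these bounds imply $0.99|u_i|^2\le3.27|u_i|+5.04$, so $|u_i|<4.5$ and $W<6$. Every row of $U$ thus has norm less than $7.5$, and $|u_i||u_j|<57$ on every edge.

If $\gamma\ge114\kappa$, then $q_{ij}>\kappa|u_i||u_j|$ on every edge. This is the same as $p^+_{ij}>\beta|Y_i||Y_j|$, so Proposition~\ref{prop:crit} applies. If $\gamma<114\kappa$, then $|q_{ij}|<171\kappa<\theta$. Project \eqref{FOn} onto $c^\perp$ at a vertex where the projection of $u_i$ is longest. This shows that all these projections vanish. Hence $\rank Y\le1$, and Lemma~\ref{lem:basic} applies.
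\end{proof}

\section{HALLaR on Regular Bipartite Graphs}\label{s:hallar}

This section describes an exact version of HALLaR and determines its multipliers and its number of outer iterations.

\subsection{Description of the Method and Main Theorem}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent\textbf{Exact HALLaR Method}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent\textbf{Input}: $Y\in\RR^{n\times1}$ with $\|Y\|_F\le1$, and penalty parameters $\beta_1,\beta_2,\ldots>0$.
\begin{itemize}
\item[\bf0.] set $p_0=0$ and $t=1$;
\item[\bf1.] replace $Y$ by a second-order point of \eqref{Lr} with $(\beta,p)=(\beta_t,p_{t-1})$, where $r$ is the number of columns of $Y$;
\item[\bf2.] if $YY^T$ does not solve \eqref{AL}, perform a FW step, which appends a column to $Y$, and go to step 1;
\item[\bf3.] set $X_t=YY^T$ and $p_t=p_{t-1}+\beta_t\cA X_t$;
\item[\bf4.] if $\cA X_t=0$, \textbf{stop}; else increase $t$ by one and go to step 1.
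\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

This method idealizes the one in \cite{MSC} in three ways. First, all tolerances are zero. Second, a FW step of length one keeps the resulting zero columns. Third, step 1 returns a second-order point, whereas the local solver of \cite{MSC} is only guaranteed to find approximate first-order points. Which second-order point is returned does not matter.

\begin{thm}\label{thm:hallar}
Let $G$ be $d$-regular and bipartite with $d\ge1$. Assume that $2\beta_td/n^2\le\bar\kappa$ for all $t$ and that $\sum_t\beta_t=\infty$. Set $\bar r:=5$ if $G$ is connected and $\bar\kappa\le1/200$, and $\bar r:=\lceil11+18\bar\kappa\rceil$ otherwise. Then:
\begin{itemize}
\item[(a)] $Y$ never has more than $\bar r$ columns, and at most $\bar r-1$ FW steps are performed in total;
\item[(b)] every entry of $p_t$ equals $\min\{n/d,\ (\beta_1+\dots+\beta_t)/n\}$;
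\item[(c)] the method stops with a solution of \eqref{P} at the first index $T$ with $\beta_1+\dots+\beta_{T-1}\ge n^2/d$. For a constant penalty $\beta$, this index is $T=1+\lceil n^2/(\beta d)\rceil$.
\end{itemize}
\end{thm}

\subsection{Proof of Theorem~\ref{thm:hallar}}

\begin{lemma}\label{lem:path}
Let $G$ be $d$-regular and bipartite, and let $p_{ij}=\gamma n/d$ on every edge, with $\gamma\in[0,1]$. Then every solution of \eqref{AL} has $X_{ij}=2g/n$ on every edge, where $g:=\min\{1/2,(1-\gamma)/\kappa\}$.
\end{lemma}
\begin{proof}
The rows $u_i=\frac12(\sqrt{1+2g},\,s_i\sqrt{1-2g})$ give $N=1$ and $g_{ij}=g$. Let $q_0:=\gamma+\kappa g\le1$ and $\theta:=2-q_0$. The matrix \eqref{Sconst} is positive semidefinite and annihilates $e$. If $g<1/2$, then $q_0=\theta=1$, and it also annihilates the vector $(s_i)$. Hence $SY=0$, and this point is optimal by Lemma~\ref{lem:basic}. All solutions share the same value of $\cA X$, because the penalty term is strictly convex in $\cA X$.
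\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hallar}]
Suppose that (b) holds for $t-1$. By Theorem~\ref{thm:benign}, no FW step occurs in iteration $t$ once $Y$ has $\bar r$ columns, so this iteration reaches step 3. Lemma~\ref{lem:path} then gives (b) for $t$. Statements (a) and (b) follow by induction. By the same lemma, $\cA X_t=0$ exactly when the entries of $p_{t-1}$ equal $n/d$. A feasible solution of \eqref{AL} solves \eqref{P}, which proves (c).
\end{proof}

\section{Spurious Local Minimizers}\label{s:spurious}

This section shows that the dependence on $\kappa$ in Theorem~\ref{thm:benign}(a) has the right order, and that the rank in Theorem~\ref{thm:benign}(b) cannot be lowered to two.

\subsection{Main Theorem}

\begin{thm}\label{thm:spurious}
\leavevmode
\begin{itemize}
\item[(a)] There is a constant $K$ such that, for every $r\ge K$, some regular bipartite graph has the following property. For all $\kappa\ge Kr$ and $\gamma\in[0,1]$, problem \eqref{Lr} with $p_{ij}=\gamma n/d$ has a spurious local minimizer $Y$ with $e^TYY^Te<0.29\,n$. Problem $(P_r)$ also has a local minimizer satisfying this inequality.
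\item[(b)] For every $\kappa>0$, problem $(\mathrm L_2)$ with $p_{ij}=n/d$ has a spurious local minimizer on every sufficiently long even cycle.
\end{itemize}
\end{thm}

Two limitations should be noted. First, the graphs in (a) are built for the purpose and have exponentially many vertices in $r$, so the threshold for the graphs $H(d,2)$ themselves may be smaller. Second, ranks three and four are left undecided for small $\kappa$.

\subsection{Proof of Theorem~\ref{thm:spurious}(a)}

\paragraph{The graph.}
There are four vertex types $\tau=1,2,3,4$, arranged along a path, with weights $m=(1,2,2,1)$ and sides $s=(1,-1,1,-1)$. Let $\Omega$ be the set of $\sigma\in\{\pm1\}^k$ with an even number of negative entries. Let $j_1$ and $j_2$ be even integers nearest to $k/3$ and $35k/72$. Set $D_l:=\binom k{j_l}$ and $D:=2D_2$, and note that $D_1\le D$ for large $k$.

For each pair $(\tau,\sigma)$, create a \emph{fiber} of $m_\tau D^{15}/2$ vertices. Join the fibers $(\tau,\sigma)$ and $(\tau+1,\sigma')$ in the following cases:
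\begin{itemize}
\item if $\tau\in\{1,3\}$ and $\sigma,\sigma'$ are at Hamming distance $j_1$, by a complete bipartite graph;
\item if $\tau=2$ and $\sigma,\sigma'$ are at Hamming distance $j_2$, by the $D_1D^{14}$-regular graph of Lemma~\ref{lem:exp}.
\end{itemize}
The resulting graph is bipartite and $D_1D^{15}$-regular. Each of the three classes $\tau\tau'\in\{12,23,34\}$ contains one third of the edges.

For a random edge of a given class, $\sigma$ is uniform on $\Omega$. The entrywise product $\varepsilon:=\sigma\sigma'$ is independent of $\sigma$ and uniform among the sign vectors with the prescribed number of negative entries. Let $K_j^{\tau\tau'}$ be the mean of $\varepsilon_1\cdots\varepsilon_j$, and let $\lambda_{\tau\tau'}:=K_1^{\tau\tau'}$. Then $\lambda\to\bar\lambda:=(1/3,1/36,1/3)$ as $k\to\infty$.

\paragraph{The stationary point.}
Let $e_0,\dots,e_k$ be the standard basis of $\RR^r$. For $x,y\in\RR^4$, assign to every vertex of the fiber $(\tau,\sigma)$ the row
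\[
u=x_\tau e_0+\frac{y_\tau}{\sqrt k}\sum_{a=1}^k\sigma_ae_a .
\]
The edges of class $\tau\tau'$ then have the common inner product $g_{\tau\tau'}=x_\tau x_{\tau'}+\lambda_{\tau\tau'}y_\tau y_{\tau'}$. Let $B_j$ be the symmetric tridiagonal $4\times4$ matrix with diagonal entries $\theta m_\tau$ and off-diagonal entries $q_{\tau\tau'}K_j^{\tau\tau'}$, except that $mm^T/3$ is subtracted when $j=0$. Relation \eqref{FOn}, the equation $N=1$, and the definition of $q$ reduce to
\begin{equation}\label{system}
B_0x=0,\qquad B_1y=0,\qquad \sum_\tau m_\tau(x_\tau^2+y_\tau^2)=3,\qquad g_{\tau\tau'}=\frac{q_{\tau\tau'}-\gamma}\kappa .
\end{equation}
The \emph{limit system} is obtained by setting $\lambda=\bar\lambda$ and replacing the last right-hand side by $0$. Direct substitution shows that it is solved by $(x,y)=\bar\theta^{-1/2}(\bar x,\bar y)$, $\theta=\bar\theta$, and $q=\bar q$, where
\begin{gather*}
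\bar x=\Big(\frac45,\frac1{37},\frac1{37},\frac45\Big),\qquad
\bar y=\Big(\frac25,-\frac6{37},\frac6{37},-\frac25\Big),\\
\bar\theta=\frac{m^T\bar x}3=\frac{316}{555},\qquad
\bar q=\bar\theta\Big(\frac{37}5,-\frac{3676}{25},\frac{37}5\Big).
\end{gather*}
Note that $\bar x_\tau^2+\bar y_\tau^2=\bar x_\tau$. Let $\bar B_j$ be the matrix $B_j$ formed with $\bar\theta$, $\bar q$, and $K_j=\bar\lambda^j$.

\begin{lemma}\label{lem:reduced}
The form $\alpha^T\bar B_0\alpha+\eta^T\bar B_1\eta$ is positive definite on the space of $(\alpha,\eta)\in\RR^4\times\RR^4$ that satisfy
\begin{equation}\label{redtan}
\sum_\tau m_\tau(\bar x_\tau\alpha_\tau+\bar y_\tau\eta_\tau)=0,\qquad
\alpha_\tau\bar x_{\tau'}+\alpha_{\tau'}\bar x_\tau+\bar\lambda_{\tau\tau'}(\eta_\tau\bar y_{\tau'}+\eta_{\tau'}\bar y_\tau)=0
\end{equation}
for all three classes. For large $k$ and $\kappa$, system \eqref{system} has a solution that tends to the above solution of the limit system as $k,\kappa\to\infty$, uniformly in $\gamma\in[0,1]$.
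\end{lemma}
\begin{proof}
The limit system is the KKT system for maximizing $(m^Tx/3)^2$ subject to the norm constraint and the three equations $g_{\tau\tau'}=0$. Write $(x_\tau,y_\tau)$ in polar coordinates with angle $\omega_\tau$. Near the given solution, the three equations read $\bar\lambda_{\tau\tau'}\tan\omega_\tau\tan\omega_{\tau'}=-1$, and the norm constraint involves only the radii. The constraint gradients are therefore independent. The admissible angles form a curve along which $\tan^2\omega_\tau$ is multiplied by $\exp(s_\tau t)$.

For fixed angles, the Cauchy-Schwarz inequality shows that the maximum over the radii is nondegenerate and equals $\Phi(t):=\frac13\sum_\tau m_\tau\cos^2\omega_\tau$. At $t=0$ it is attained at the given solution, and $\cos^2\omega_\tau=\bar x_\tau$. By symmetry $\Phi'(0)=0$, while
\[
\Phi''(0)=\frac13\sum_\tau m_\tau\bar x_\tau(1-\bar x_\tau)(1-2\bar x_\tau)=\frac23\Big(\frac{2520}{50653}-\frac{12}{125}\Big)<0 .
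\]
The solution is thus a nondegenerate constrained maximizer, which is the first assertion. It follows that the Jacobian of the KKT system is nonsingular. The second assertion is then the implicit function theorem with parameters $(\lambda,1/\kappa,\gamma/\kappa)$.
\end{proof}

\paragraph{The Hessian.}
Let $U$ be the stationary point given by Lemma~\ref{lem:reduced}. A \emph{rotation} is a direction $UJ$ with $J$ skew-symmetric.

\begin{lemma}\label{lem:hess}
If $k$ and $\kappa/k$ are sufficiently large, then $H(V)>0$ for every nonzero tangent direction $V$ that is orthogonal to all rotations.
\end{lemma}
\begin{proof}
Suppose that the statement fails along a sequence with $k\to\infty$ and $\kappa/k\to\infty$. Write $H(V)=H_0(V)+\kappa\,\EE\,\dot g_{ij}^2$, where $\dot g_{ij}:=u_i\cdot v_j+u_j\cdot v_i$.

\smallskip
\emph{Reduction to blocks.} The graphs between fibers are biregular. Hence the directions that are constant on fibers are $H$-orthogonal to those with mean zero on every fiber. For the latter, only class $23$ contributes a cross term to $H_0$. By Lemma~\ref{lem:exp} and the inequality $|\bar q_{23}|/128<2\bar\theta$, the form $H_0$ is eventually positive definite on them.

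The directions that are constant on fibers split into blocks indexed by the characters $\chi_T(\sigma)=\prod_{a\in T}\sigma_a$ of $\Omega$, where one may take $|T|\le k/2$. Block $T$ consists of the directions
\[
v(\tau,\sigma)=\chi_T(\sigma)\Big(\alpha_\tau e_0+\sum_{a=1}^kh_{\tau a}\sigma_ae_a\Big),\qquad \alpha\in\RR^4,\quad h_a:=(h_{\tau a})_\tau\in\RR^4 .
\]
For such a direction,
\begin{gather}
3H_0(V)=\alpha^TB_{|T|}\alpha+\sum_ah_a^TB_{|T\triangle\{a\}|}h_a,\label{H0}\\
\sqrt k\,\chi_T(\sigma)\,\dot g=\Big(\sqrt k\,\alpha_\tau x_{\tau'}+y_{\tau'}\sum_ah_{\tau a}\varepsilon_a\Big)
+\chi_T(\varepsilon)\Big(\sqrt k\,\alpha_{\tau'}x_\tau+y_\tau\sum_ah_{\tau'a}\varepsilon_a\Big).\label{gdot}
\end{gather}
Distinct blocks are orthogonal and $H$-orthogonal. The matrix $U$ lies in block $\emptyset$. The rotations in the planes $(e_0,e_a)$ and $(e_a,e_{a'})$ lie in blocks $\{a\}$ and $\{a,a'\}$, respectively. We may therefore assume that the offending direction $V$ lies in one block, with $|\alpha|^2+\sum_a|h_a|^2=1$.

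By Lemma~\ref{lem:kraw}, the off-diagonal entries of $B_j/\theta$ have modulus at most $0.83$, $0.12$, and $0.83$, for large $k$ and all $2\le j\le k-2$. Diagonal dominance gives
\begin{equation}\label{high}
B_j\succeq I/20\qquad(2\le j\le k-2).
\end{equation}
By \eqref{H0}, this excludes $|T|\ge3$. Pass to a subsequence on which $|T|\le2$ is constant. Since $H_0(V)$ is bounded and $H(V)\le0$, we have $k\,\EE\dot g^2\to0$. Thus \eqref{gdot} tends to zero in mean square on each class. We show that this forces $\liminf H_0(V)>0$, which is a contradiction.

For $a\notin T$, write $h_a=\eta/\sqrt{k-|T|}+h_a^\perp$, where $\sum_{a\notin T}h_a^\perp=0$. Both the norm and \eqref{H0} split accordingly. Set
\[
A_{\tau\tau'}:=\alpha_\tau x_{\tau'}+\lambda_{\tau\tau'}\eta_\tau y_{\tau'}
\]
for each ordered pair of adjacent types. Every value of $(\varepsilon_a)_{a\in T}$ has probability bounded away from zero. Given this value, the other entries of $\varepsilon$ have a common mean $\lambda_{\tau\tau'}+O(1/k)$. Taking conditional means in \eqref{gdot} therefore shows that, for every choice of $(\varepsilon_a)_{a\in T}$,
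\begin{equation}\label{cond}
\Big(\sqrt kA_{\tau\tau'}+y_{\tau'}\sum_{a\in T}h_{\tau a}\varepsilon_a\Big)+\chi_T(\varepsilon)\Big(\sqrt kA_{\tau'\tau}+y_\tau\sum_{a\in T}h_{\tau'a}\varepsilon_a\Big)\to0 .
\end{equation}
Products of vectors in $\RR^4$ are taken entrywise below. From $\bar B_1\bar y=0$, $\bar B_0\bar x=0$, and $m^T(s\bar x)=0$, one obtains
\begin{equation}\label{pos}
(s\bar y)^T\bar B_1(s\bar y)=2\bar\theta\sum_\tau m_\tau\bar y_\tau^2>0,\qquad
(s\bar x)^T\bar B_0(s\bar x)=\bar\theta\sum_\tau m_\tau\bar x_\tau(2\bar x_\tau-1)>0 .
\end{equation}

\smallskip
\emph{Case $T=\emptyset$.} By tangency and \eqref{cond}, every limit point of $(\alpha,\eta)$ satisfies \eqref{redtan}. The variance of \eqref{gdot} equals
\[
\frac k{k-1}(1-\lambda_{\tau\tau'}^2)\sum_a(y_{\tau'}h^\perp_{\tau a}+y_\tau h^\perp_{\tau'a})^2
\]
and tends to zero. Hence the squared distances from the vectors $h_a^\perp$ to $\spn\{s\bar y\}$ have a sum tending to zero. Lemma~\ref{lem:reduced} and \eqref{pos} give $\liminf H_0(V)>0$.

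\smallskip
\emph{Case $T=\{a\}$.} Using both values of $\varepsilon_a$ in \eqref{cond} gives $\sqrt kA_{\tau\tau'}+y_\tau h_{\tau'a}\to0$ for every ordered pair of adjacent types. Since $g_{\tau\tau'}=O(1/\kappa)$, we have
\[
A_{\tau\tau'}=x_{\tau'}\psi_\tau+O(1/\kappa),\qquad\text{where }\psi_\tau:=\alpha_\tau-\eta_\tau x_\tau/y_\tau .
\]
Consequently,
\[
\frac{h_{\tau'a}}{x_{\tau'}}=-\frac{\sqrt k\,\psi_\tau}{y_\tau}+o(1).
\]
The leading term on the right does not depend on the neighbor $\tau'$. Taking $\tau=2$ and $\tau=3$ shows that every limit point of $h_a$ lies in $\spn\{\bar x,s\bar x\}$. The rotation in this block has $h_a=x$ and $\alpha=-y/\sqrt k$, and $\sum_\tau m_\tau s_\tau\bar x_\tau^2=0$. Orthogonality to this rotation therefore places the limit points of $h_a$ in $\spn\{s\bar x\}$.

The same display shows that $\psi\to0$. Every limit point of $(\alpha,\eta)$ thus has the form $(t\bar x,t\bar y)$ with $t\in\RR^4$. For such a pair, the off-diagonal terms cancel in
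\[
(t\bar x)^T\bar B_1(t\bar x)+(t\bar y)^T\bar B_2(t\bar y)=\bar\theta\sum_\tau m_\tau t_\tau^2(\bar x_\tau^2+\bar y_\tau^2).
\]
Together with \eqref{pos} for $h_a$ and \eqref{high} for $h^\perp$, this gives $\liminf H_0(V)>0$.

\smallskip
\emph{Case $T=\{a,a'\}$.} The coefficients of $\varepsilon_a$ and $\varepsilon_{a'}$ in \eqref{cond} give
\[
y_{\tau'}h_{\tau a}+y_\tau h_{\tau'a'}\to0,\qquad y_{\tau'}h_{\tau a'}+y_\tau h_{\tau'a}\to0 .
\]
Hence the limit points of $h_a+h_{a'}$ lie in $\spn\{s\bar y\}$, and those of $h_a-h_{a'}$ lie in $\spn\{\bar y\}$. The rotation in this block is a multiple of the direction with $h_a=-h_{a'}=y$, so orthogonality to it gives $h_a-h_{a'}\to0$. Now \eqref{pos} applies to $h_a$ and $h_{a'}$, and \eqref{high} applies to all other terms of \eqref{H0}. Again $\liminf H_0(V)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spurious}(a)]
The function $F$ is invariant under right multiplication by orthogonal matrices. By Lemma~\ref{lem:hess}, its Hessian on the sphere $N=1$ is positive definite on the orthogonal complement of the orbit of $U$. Hence $U$ is a local minimizer on this sphere. Since $\theta>0$, the radial derivative of $F$ is negative near $U$, so $U$ is also a local minimizer on the ball $N\le1$.

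As $k,\kappa\to\infty$, we have $g_{\tau\tau'}=O(1/\kappa)$ and
\[
\frac2n\,e^TYY^Te=|c|^2\to\bar\theta<0.58 .
\]
By \eqref{F}, $F(U)\to-\bar\theta$. The normalized indicator vector of one side of the graph gives $F=-1$, so $U$ is spurious when $K$ is large.

For $(P_r)$, replace the last equation of \eqref{system} by $g_{\tau\tau'}=0$. Lemmas~\ref{lem:reduced} and~\ref{lem:hess} hold with the same proofs. The resulting point $U$ is feasible, and for large $\kappa$ it is a local minimizer of \eqref{F} with $\gamma$ replaced by $q_{\tau\tau'}$ on each class. That function equals $-|c|^2$ on the feasible set, so $U$ gives a local minimizer of $(P_r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spurious}(b)}

\begin{proof}
Number the vertices along the cycle, and let $w_i:=(-1)^i(u_i-c/2)\in\RR^2$. The identity $\EE|u_i+u_j-c|^2=N+2\EE g_{ij}-|c|^2$ and \eqref{F} with $\gamma=1$ give
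\[
\Psi(U):=n(F(U)+1)=n(1-N)+\sum_{ij\in E}\big(|w_i-w_j|^2+\kappa g_{ij}^2\big).
\]
The minimum of $\Psi$ on the ball is zero, and $w$ is constant at every global minimizer.

Consider the compact set $\mathcal C:=\{U:N\le1,\ \Psi(U)\le\epsilon\}$. On this set, the quantities $1-N$, $|w_i-w_j|$, $g_{ij}$, and hence $|c|^2-1$, tend to zero with $\epsilon$, uniformly in $n$. Moreover,
\[
\Big|\frac{w_i+w_j}2\Big|^2=\frac{|c|^2}4\pm\frac{c\cdot(w_i-w_j)}2+\frac{|w_i-w_j|^2}4-g_{ij}.
\]
Thus there is $\epsilon>0$, depending only on $\kappa$, for which the closed polygon through $w_1,\dots,w_n$ avoids the origin for every $U\in\mathcal C$. Its winding number is then locally constant on $\mathcal C$.

Take a unit vector $c$ and $w_i=\frac12(\cos(2\pi i/n),\sin(2\pi i/n))$. For even $n\ge4$, the rows $u_i=c/2+(-1)^iw_i$ satisfy $\EE(u_i+u_j)=c$ and $N=1$. They have winding number one and $\Psi=O((1+\kappa)/n)$. For large $n$, a minimizer of $\Psi$ over the part of $\mathcal C$ with winding number one therefore has $\Psi<\epsilon$, and so it is a local minimizer on the ball. It is spurious because $w$ is not constant.
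\end{proof}

\appendix
\section{Technical Results}\label{s:tech}

This appendix proves the two elementary facts used in Section~\ref{s:spurious}.

\begin{lemma}\label{lem:exp}
For integers $1\le D_1\le D$ with $D\ge2$, there is a $D_1D^{14}$-regular bipartite graph with $D^{15}$ vertices on each side whose biadjacency matrix has second singular value at most $D_1D^{14}/128$.
\end{lemma}
\begin{proof}
Take $\ZZ_D^{14}\times\ZZ_D$ as each side, and join $(v,t)$ to $(v',t')$ when $t+t'+v\cdot v'\in\{1,\dots,D_1\}$ modulo $D$. The Fourier transform in $t$ and $t'$ splits the biadjacency matrix into blocks indexed by $a\in\ZZ_D$. Block $a$ is a scalar of modulus at most $D_1$ times the $14$-fold tensor power of $(\omega^{azz'})_{z,z'\in\ZZ_D}$, where $\omega$ is a primitive $D$-th root of unity. For $a=0$, the block has rank one and corresponds to the constant vectors. For $a\ne0$, the matrix $(\omega^{azz'})$ has squared spectral norm $D\gcd(a,D)\le D^2/2$, so the block has norm at most $2^{-7}D_1D^{14}$.
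\end{proof}

\begin{lemma}\label{lem:kraw}
Let $\varepsilon$ be uniform among the vectors in $\{\pm1\}^k$ with a prescribed number of negative entries, and let $K_j$ be the mean of $\varepsilon_1\cdots\varepsilon_j$. Suppose that $K_1\to\lambda\in(0,1)$ as $k\to\infty$. Then $K_j\to\lambda^j$ for each fixed $j$, and
\[
\limsup_{k\to\infty}\ \max_{2\le j\le k-2}|K_j|\le\lambda^2 .
\]
\end{lemma}
\begin{proof}
Any fixed number of entries of $\varepsilon$ are asymptotically independent, which gives the first claim. The product of all entries is constant, so $|K_{k-j}|=|K_j|$, and it suffices to treat $j\le k/2$. Pair each coordinate $a\le j$ with $j+a$. Exchanging the entries of the first pair whose signs differ is an involution that changes the sign of $\varepsilon_1\cdots\varepsilon_j$. Hence $|K_j|$ is at most the probability that all $j$ pairs agree. For $j\ge j_0$, this is at most the probability that $j_0$ given disjoint pairs agree, which tends to $((1+\lambda^2)/2)^{j_0}$. Choose $j_0$ so that this limit is below $\lambda^2$, and use the first claim for $2\le j<j_0$.
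\end{proof}

\end{document}
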